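\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Abs}[1]{\left| #1 \right|}

\title{Exponential Forgetting in Kalman Filters: \\ A Proof by One Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba, Marecek, Tchrakian and Mannor proved that the Kalman filter of an
observable system with non-degenerate process noise is uniformly close to a
fixed auto-regression. We give a short, self-contained proof of their theorem,
for both bounded and bounded-difference sequences. The forecast is read off a
block tridiagonal linear system, which observability makes well conditioned.
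Expand the inverse in a geometric series. The first $s$ terms are exactly an
auto-regression of depth $s$ with coefficients independent of time, and the
other terms are exponentially small. The Riccati equation, its convergence and
the Kalman gains are not used. The regret bound against Kalman filters follows.
\end{abstract}

\section{Introduction}

The forecast of a Kalman filter depends on all past observations, with weights
that change at every step. An auto-regression (AR) uses a few recent
observations with fixed weights, and can be learned on-line by convex
optimization. To compete with the filter of an unknown linear dynamical system
(LDS), it is therefore enough to know that some AR imitates it.

This is the main approximation theorem of \citet[Theorem~2]{KMTM}. If the LDS
is observable and its process noise is non-degenerate, then for every $\eps>0$
and $B_0>0$ there are a depth $s$ and coefficients $\theta\in\RR^s$ such that
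the Kalman forecast $f_{t+1}$ satisfies
\[
\Abs{f_{t+1}-\sum_{i=0}^{s-1}\theta_iY_{t-i}}\le\eps
\]
for all large $t$, uniformly over sequences with $|Y_t|\le B_0$. A second part
of the theorem treats sequences with bounded differences.

The statement makes two claims: old observations receive little weight, and
the weights of recent observations settle down. The usual analysis proves them
separately, through the stability of the filter and the convergence of the
Riccati recursion. In this paper both come from one formula. The conditional
mean of the whole hidden path solves a linear system $Jx=b$, and
\[
J^{-1}b=\frac1\beta\sum_{k\ge0}\Big(I-\frac J\beta\Big)^kb
\]
for a suitable constant $\beta$. Since $J$ couples only neighboring times, the
$k$-th term, read at the present time, looks only $k$ steps back. In
particular it cannot tell how long the filter has been running. So the first
$s$ terms are already a fixed AR, and there is no limit in $t$ to take.

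Our contribution is thus a proof of the full approximation theorem,
Theorem~\ref{thm:approx}, in two steps: a quadratic form is positive definite,
and a geometric series converges. Its only prerequisites are linear algebra
and the Gaussian density. The proof also shows that a depth and a waiting time
of order $\log(1/\eps)$ suffice. The other two theorems of \citet{KMTM}, on
contraction and on regret, are recovered in Remark~\ref{rem:contraction} and
Theorem~\ref{thm:regret}.

\section{Literature}

We first compare the argument with existing proofs, and then say where its
ingredients come from.

The proof of \citet{KMTM} has five stages. It quotes the convergence of the
Riccati recursion from \citet{Harrison}, shows that the limiting closed-loop
matrix is a contraction, transfers this to time-varying products, bounds the
state estimate, and replaces the time-varying coefficients by their limits.
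Stability and convergence can also be obtained from Lyapunov functions and
comparison arguments \citep{DP,AM}, or from the contraction of the Riccati map
in a metric on positive matrices \citep{Bougerol}; see also \citet{DH}. The
metric approach was used recently by \citet{PT} to bound the average risk of
short-context prediction. On all these routes one must first control the
covariances, and then pass from the covariances to the forecast. Here we
estimate the forecast directly.

The least-squares form of the filter and its block tridiagonal matrix are
classical; see \citet{ABBP} and the references there. \citet{RQM} use the
least-squares form, together with a Lyapunov-like function, to characterize
asymptotic stability without the Riccati equation. Their hypotheses are weaker
than ours, and their conclusion carries no rate. The idea of studying the
inverse of a well-conditioned band matrix through polynomials in that matrix
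is taken from \citet{DMS}. Its geometric-series version appears, for instance,
in \citet{BL}.

The closest works in method are \citet{SZ} and \citet{HR}. The first derives
exponential decay of sensitivity in dynamic optimization, including moving
horizon estimation, from observability and controllability. It bounds a
reduced Hessian and a constraint Jacobian window by window, and then invokes a
general decay theorem for the primal--dual system. Our Theorem~\ref{thm:cond}
is an unconstrained counterpart of its Lemma~13. The second follows the
iterates of gradient descent on a chain of strongly convex losses, to show
that the estimate of a fixed past state converges as data arrive. The partial
sums of our series are likewise iterates of gradient descent.

We claim none of these tools as new. What we add is the observation that
cutting the series after $s$ terms yields a time-independent AR outright, so
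that nothing further is needed for the approximation theorem.

\section{Preliminaries}

An LDS $L=(G,F,v,W)$ is the model
\[
\phi_t=G\phi_{t-1}+\omega_t,\qquad Y_t=F'\phi_t+\nu_t\qquad(t\ge1),
\]
with states $\phi_t\in\RR^n$ and scalar observations $Y_t$. The variables
$\phi_0\sim N(m_0,C_0)$, $\omega_t\sim N(0,W)$ and $\nu_t\sim N(0,v)$ are
independent. The \emph{initialization} $(m_0,C_0)$ is arbitrary, and $C_0$ may
be singular. Primes denote transposes, $|\cdot|$ is the Euclidean norm,
$\|\cdot\|$ is the operator norm, and $|z|_M^2=z'Mz$.

Throughout, $W>0$ and $L$ is \emph{observable}: if $F'G^iz=0$ for
$i=0,\dots,n-1$, then $z=0$. Nothing else is assumed about $G$. In the main
text we take $v>0$. The same proof works for $v=0$ after a change of
variables, which is given in Appendix~\ref{app:exact}.

Let $m_t$ and $C_t$ be the conditional mean and covariance of $\phi_t$ given
$Y_1,\dots,Y_t$. The Kalman forecast of $Y_{t+1}$ is
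\[
f_{t+1}=F'Gm_t .
\]
It is the affine function of the observations that Kalman's recursion computes
from $(m_0,C_0)$, and we evaluate it on arbitrary real sequences. Conditioning
on an additional observation $Y_0$ is covered by Remark~\ref{rem:y0}.

Fix $t$ and list the states backwards from the present: $x_j=\phi_{t-j}$ for
$0\le j\le t-1$. All block indices below lie in this range. The oldest state
$\phi_1$ has mean $Gm_0$ and covariance $R_1=GC_0G'+W\ge W$. By Bayes' rule,
the conditional density of $x=(x_0,\dots,x_{t-1})$ is proportional to
$e^{-\EE(x)/2}$, where
\begin{equation}\label{eq:energy}
\EE(x)=\frac1v\sum_{j=0}^{t-1}(F'x_j-Y_{t-j})^2
+\sum_{j=0}^{t-2}|x_j-Gx_{j+1}|^2_{W^{-1}}
+|x_{t-1}-Gm_0|^2_{R_1^{-1}} .
\end{equation}
Write $\EE(x)=x'Jx-2b'x+\mathrm{const}$ with $J$ symmetric. This Gaussian has
mean $J^{-1}b$ and covariance $J^{-1}$, so
\begin{equation}\label{eq:forecast}
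f_{t+1}=F'G\,(J^{-1}b)_0 .
\end{equation}
Expanding \eqref{eq:energy} shows that $J$ is block tridiagonal, with
\begin{equation}\label{eq:blocks}
\begin{gathered}
J_{jj}=v^{-1}FF'+W^{-1}+\mathbf 1_{j\ge1}\,G'W^{-1}G,\\
J_{j,j+1}=J_{j+1,j}'=-W^{-1}G,\qquad b_j=v^{-1}FY_{t-j}.
\end{gathered}
\end{equation}
The one exception is the index $j=t-1$. There the summand $W^{-1}$ of $J_{jj}$
becomes $R_1^{-1}$, and $R_1^{-1}Gm_0$ is added to $b_j$. Thus, apart from the
last diagonal block, the blocks of $J$ depend neither on $t$ nor on the
initialization.

\section{Exponential Decay and AR Approximation}

Observability enters through the following estimate, whose point is that the
constants do not depend on $t$.

\begin{thm}\label{thm:cond}
There are $0<\alpha<\beta$, depending only on $L$, such that
$\alpha I\le J\le\beta I$ for all $t\ge n$.
\end{thm}

\begin{proof}
The form $x'Jx$ is \eqref{eq:energy} with $Y=0$ and $m_0=0$. Since
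$R_1^{-1}\le W^{-1}$, the triangle inequality gives the upper bound with
$\beta=|F|^2/v+\|W^{-1}\|(1+\|G\|)^2$.

For the lower bound, collect the terms within a window of $n$ states:
\[
q(z_0,\dots,z_{n-1})=\frac1v\sum_{j=0}^{n-1}(F'z_j)^2
+\sum_{j=0}^{n-2}|z_j-Gz_{j+1}|^2_{W^{-1}} .
\]
If $q(z)=0$, then $z_{n-1-i}=G^iz_{n-1}$ and $F'G^iz_{n-1}=0$ for
$0\le i<n$, so $z=0$ by observability. Hence $q(z)\ge\lambda|z|^2$ for some
$\lambda>0$. Each term of $x'Jx$ lies in at most $n$ windows, and each $x_j$
lies in at least one. Therefore
\[
n\,x'Jx\ \ge\ \sum_{i=0}^{t-n}q(x_i,\dots,x_{i+n-1})\ \ge\ \lambda|x|^2 .
\]
Take any positive $\alpha\le\lambda/n$ with $\alpha<\beta$.
\end{proof}

We can now state the approximation theorem.

\begin{thm}[LDS Approximation; \citealp{KMTM}]\label{thm:approx}
Fix an observable LDS with $W>0$, and an initialization of its filter.
\begin{enumerate}
\item Given $\eps,B_0>0$, one can choose $T_0$, $s$ and $\theta\in\RR^s$ so
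that
\[
\Abs{f_{t+1}-\sum_{i=0}^{s-1}\theta_iY_{t-i}}\le\eps
\]
for all $t\ge T_0$ and all sequences with $\sup_i|Y_i|\le B_0$.
\item Given $\eps,\delta,B_1>0$, one can choose $T_0$, $s$ and
$\theta\in\RR^s$ so that
\[
\Abs{f_{t+1}-\sum_{i=0}^{s-1}\theta_iY_{t-i}}\le2\max(\eps,\delta|Y_t|)
\]
for all $t\ge T_0$ and all sequences with $\sup_i|Y_{i+1}-Y_i|\le B_1$.
\end{enumerate}
\end{thm}

Both parts follow from one inequality, which holds for every real sequence.

\begin{lem}[Remainder Bound]\label{lem:rem}
There are $c>0$ and $0<\rho<1$, depending only on $L$, and for each $s\ge1$ a
vector $\theta\in\RR^s$, depending only on $L$ and $s$, such that for all
$t\ge\max(s+1,n)$,
\begin{equation}\label{eq:rem}
\Abs{f_{t+1}-\sum_{j=0}^{s-1}\theta_jY_{t-j}}
\le c\Big(\rho^t|m_0|+\sum_{j=0}^{t-1}\rho^{\max(s,j)}|Y_{t-j}|\Big).
\end{equation}
\end{lem}

\begin{proof}
Put $H=I-J/\beta$ and $\rho=1-\alpha/\beta$. By Theorem~\ref{thm:cond},
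$\|H\|\le\rho$, and so $J^{-1}=\beta^{-1}\sum_{k\ge0}H^k$. As $H$ is block
tridiagonal, $(H^k)_{0j}$ is the sum of the products
$H_{j_0j_1}\cdots H_{j_{k-1}j_k}$ over walks $0=j_0,\dots,j_k=j$ with steps in
$\{-1,0,1\}$. Such a walk never goes beyond the index $k$. In particular,
\eqref{eq:forecast} becomes
\begin{equation}\label{eq:series}
f_{t+1}=\frac1\beta\sum_{k\ge0}\ \sum_{j\le k}F'G\,(H^k)_{0j}\,b_j .
\end{equation}

Consider the terms with $k<s$. Since $s\le t-1$, their walks do not reach the
exceptional index $t-1$. By \eqref{eq:blocks}, these terms add up to
$\sum_{j<s}\theta_jY_{t-j}$, where
\[
\theta_j=\frac1{\beta v}\sum_{k=j}^{s-1}F'G\,(H^k)_{0j}\,F
\]
depends neither on $t$ nor on the initialization.

For the terms with $k\ge s$, use $\|(H^k)_{0j}\|\le\rho^k$. Their sum has
absolute value at most
\[
\frac{|G'F|}{\beta}\sum_{j=0}^{t-1}|b_j|\sum_{k\ge\max(s,j)}\rho^k
=\frac{|G'F|}{\alpha}\sum_{j=0}^{t-1}\rho^{\max(s,j)}|b_j| .
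\]
Here $b_j=FY_{t-j}/v$, apart from the extra summand in $b_{t-1}$. That summand
has norm at most $\|W^{-1}\|\,\|G\|\,|m_0|$ and carries the weight
$\rho^{t-1}$. This gives \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Take $\theta$ from Lemma~\ref{lem:rem}, let $T_0=\max(s+1,n)$, and set
\[
\sigma_s=c\sum_{j\ge0}(j+1)\rho^{\max(s,j)}=O(s^2\rho^s).
\]
In the first case, the right side of \eqref{eq:rem} is at most
$\sigma_s(|m_0|+B_0)$. In the second, $|Y_{t-j}|\le|Y_t|+jB_1$, so it is at
most $\sigma_s(|m_0|+B_1+|Y_t|)$. For large $s$, these bounds are at most
$\eps$ and $\eps+\delta|Y_t|\le2\max(\eps,\delta|Y_t|)$, respectively.
\end{proof}

The proof allows $s$ and $T_0$ of order $\log(1/\eps)$ in the first case, and
of order $\log(1/\min(\eps,\delta))$ in the second, with constants that do not
depend on $C_0$.

\begin{rem}\label{rem:y0}
Suppose that the filter is also conditioned on $Y_0=F'\phi_0+\nu_0$. This
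amounts to a new initialization, whose mean is affine in $Y_0$ and so has norm
$O(1+|Y_0|)$. The constants and coefficients of Lemma~\ref{lem:rem} do not
depend on the initialization. Hence \eqref{eq:rem} holds with a larger $c$,
with $1$ in place of $|m_0|$, and with the sum extended to $j=t$.
Theorem~\ref{thm:approx} follows as before.
\end{rem}

\begin{rem}\label{rem:contraction}
The two facts on which the original proof rests can now be read off, although
we did not need them. In $C_t=(J^{-1})_{00}=\beta^{-1}\sum_k(H^k)_{00}$, the
block $(H^k)_{00}$ has norm at most $\rho^k$ and is constant for $t\ge k+2$.
So $C_t$ converges to a limit $C$ that does not depend on the initialization.
Set $R=GCG'+W$, $Q=F'RF+v$, $A=RF/Q$ and $Z=G(I-AF')$. Kalman's covariance
update becomes $C=R-QAA'$ in the limit, and expanding the product gives
\[
ZRZ'=G(C-vAA')G'\le R-W\le
\Big(1-\frac{\lambda_{\min}(W)}{\lambda_{\max}(R)}\Big)R .
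\]
Thus $Z'$ is a strict contraction for $|\cdot|_R$, which is Theorem~1 of
\citet{KMTM}. The last display is their computation in matrix form.
\end{rem}

We end the section with an example that shows the role of the process noise.

\begin{example}
Let $n=1$, $G=F=1$ and $W=w$. Then
\[
x'Jx=\frac1v\sum_jx_j^2+\frac1w\sum_j(x_j-x_{j+1})^2+\frac{x_{t-1}^2}{R_1},
\]
and we may take $\alpha=1/v$ and $\beta=1/v+4/w$, so that $\rho=4v/(4v+w)$. As
$w\to0$, neighboring states become rigidly coupled and $\rho\to1$. This agrees
with Example~4 of \citet{KMTM}, where forgetting fails at $w=0$. Our rate is
not the sharp one: for $v=w$ it is $4/5$, while the limiting weights decay at
the rate $Z=(3-\sqrt5)/2$.
\end{example}

\section{An Algorithm and Regret Bounds}

The algorithm of \citet{KMTM} is projected on-line gradient descent over AR
coefficients. Its parameters are a depth $s$ and a radius $D$. For $t\ge s$
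let
\[
\hat y_t(\theta)=\sum_{i=0}^{s-1}\theta_iY_{t-1-i},\qquad
\ell_t(\theta)=(Y_t-\hat y_t(\theta))^2 .
\]
Starting from any $\theta^{(s)}$ in the ball
$\mathcal D=\{\theta\in\RR^s:|\theta|\le D\}$, the algorithm predicts
$\hat y_t=\hat y_t(\theta^{(t)})$ and then takes $\theta^{(t+1)}$ to be the
projection of $\theta^{(t)}-t^{-1/2}\nabla\ell_t(\theta^{(t)})$ onto
$\mathcal D$. For $t<s$ we set $\hat y_t=0$. Let $f_t(L)$ be the Kalman
forecast for $L$ with $m_0=0$ and $C_0=I$, and let $f_0(L)=0$.

\begin{thm}[\citealp{KMTM}]\label{thm:regret}
Let $S$ be a finite set of observable systems with $W>0$, and let
$B_0,\eps>0$. There are $s$, $D$ and $C_S$ such that, for all $T$ and all
sequences bounded by $B_0$,
\[
\sum_{t=0}^T(Y_t-\hat y_t)^2-\min_{L\in S}\sum_{t=0}^T(Y_t-f_t(L))^2
\le C_S+\eps T .
\]
\end{thm}

The original statement has a further non-negative term of order $\sqrt T$ on
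the right, which we have absorbed into the other two. The deduction from
Theorem~\ref{thm:approx} is the original one: the algorithm competes with every
fixed AR in $\mathcal D$, and each filter is close to such an AR. The details
are in Appendix~\ref{app:regret}.

\section{Conclusions}

The AR approximation of a Kalman filter follows from three properties of the
matrix $J$. It is block tridiagonal because the states form a Markov chain.
Its blocks repeat because the system is time-invariant. It is well conditioned
because the system is observable and $W>0$. One geometric series turns these
properties into the theorem.

For $v>0$ the constants come from the smallest eigenvalue of a single form $q$
and from explicit norms, all continuous in $L$. Lemma~\ref{lem:rem} is
therefore uniform over compact families of such systems. Singular $W$ lies
outside both the original theorem and this proof, since \eqref{eq:energy} would
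then have to be minimized under constraints that link neighboring states.

\appendix

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We use Theorem~1 of \citet{Zinkevich}. Consider differentiable convex losses on
a closed convex set of diameter $d$, with gradients of norm at most $\Gamma$.
Over rounds $1,\dots,T$, the total loss of projected gradient descent with
steps $t^{-1/2}$ exceeds that of any fixed point of the set by at most
$(d^2/2+\Gamma^2)\sqrt T$.

\begin{proof}
There is an $M$ with $|Y_t-f_t(L)|\le M$ for all $t$, all $L\in S$ and all
sequences bounded by $B_0$. For large $t$ this follows from
Theorem~\ref{thm:approx} with accuracy $1$, and each of the finitely many
earlier forecasts is a fixed linear function of bounded data.

Choose $\eta>0$ with $2M\eta+\eta^2\le\eps/2$, and apply
Theorem~\ref{thm:approx} with accuracy $\eta$ to each $L\in S$. After padding
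with zeros, we obtain vectors $\theta^L$ of a common length $s$, and a common
$T_0\ge s$, such that
\[
\ell_t(\theta^L)\le(Y_t-f_t(L))^2+\eps/2\qquad(t>T_0).
\]
Let $D=1+\max_L|\theta^L|$ and $K=B_0(1+D\sqrt s)$. On $\mathcal D$ the losses
are at most $K^2$, and their gradients have norm at most
$\Gamma=2KB_0\sqrt s$. Apply Zinkevich's bound with zero losses in the rounds
$t<s$. Each round $t\le T_0$ adds at most $K^2$ to the comparison, so for every
$L\in S$,
\[
\sum_{t=0}^T(Y_t-\hat y_t)^2-\sum_{t=0}^T(Y_t-f_t(L))^2
\le(T_0+1)K^2+a\sqrt T+\frac{\eps T}2,
\]
where $a=2D^2+\Gamma^2$. Finally, $a\sqrt T\le\eps T/2+a^2/(2\eps)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rem}, Exact Observations}\label{app:exact}

\begin{proof}
Let $v=0$, and let $\EE,J,b,\alpha,\beta,\rho$ be those of the system
$(G,F,1,W)$. Given the observations, the path lies in the affine space where
$F'x_j=Y_{t-j}$ for all $j$. The first sum in \eqref{eq:energy} vanishes on
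this space, so the conditional density on it is again proportional to
$e^{-\EE/2}$.

Observability gives $F\ne0$. Write $x=y+z$, where $y_j=FY_{t-j}/|F|^2$ and
$z\in V=(F^\perp)^t$, and let $P$ be the orthogonal projection onto $V$. Then
$\EE=z'\tilde Jz-2\tilde b'z+\mathrm{const}$, with $\tilde J=PJ|_V$ and
$\tilde b=P(b-Jy)$. Hence
\[
f_{t+1}=F'Gy_0+F'G\,(\tilde J^{-1}\tilde b)_0 .
\]
Since $P$ acts block by block, $\tilde J$ is block tridiagonal, and only its
last diagonal block is exceptional. It inherits
$\alpha I\le\tilde J\le\beta I$ from $J$. So the second summand has the
expansion \eqref{eq:series}, with $\tilde J,\tilde b$ in place of $J,b$.

For $j<t-1$, the block $\tilde b_j$ is a fixed linear function of the
$Y_{t-i}$ with $|i-j|\le1$. We therefore cut the series one term earlier. The
terms with $k<s-1$, together with $F'Gy_0$, form an AR of depth $s$ that
depends neither on $t$ nor on the initialization. The rest is at most
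\[
\frac{|G'F|}{\alpha}\sum_{j=0}^{t-1}\rho^{\max(s-1,j)}|\tilde b_j|,
\qquad\text{where}\quad
|\tilde b_j|\le|b_j|+\frac{\beta}{|F|}\sum_{|i-j|\le1}|Y_{t-i}|
\]
and $0\le i\le t-1$. Since $\max(s-1,j)\ge\max(s,i)-1$ whenever $|i-j|\le1$,
this gives \eqref{eq:rem}.
\end{proof}

Theorems~\ref{thm:approx} and~\ref{thm:regret} follow for $v=0$ without change.
So does Remark~\ref{rem:contraction}, with $C_t=(\tilde J^{-1})_{00}$ on
$F^\perp$ and $C_tF=0$.

\end{document}
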